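\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A simpler quantum algorithm for discriminative canonical correlation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Discriminative Canonical Correlation Analysis (DCCA) extracts features from $n$ labelled pairs of vectors in $\mathbb{R}^p\times\mathbb{R}^q$. Li et al.\ gave a quantum algorithm that prepares a constant number of leading projection vectors in time $\Ot(n\sqrt{p+q})$. Their bound assumes quantum random access memory, bounded data, lower bounds on typical centered entries and class means, classes of comparable size, and polylogarithmic condition number and inverse accuracy. We give a short proof of this result under the same conditions. Our algorithm repeats one experiment: encode the centered data as a state, estimate an eigenvalue, and apply a pseudoinverse. It needs no mean estimation, matrix square root or quantum search, and it depends more mildly on the condition number and the accuracy. As in the original algorithm, eigenvectors are told apart only when their eigenvalues are resolved.
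\end{abstract}

\maketitle

\section{Introduction}

Quantum algorithms for linear algebra~\cite{HHL} have led to quantum versions of several feature extraction methods, among them principal component analysis~\cite{QPCA} and discriminant analysis~\cite{QLDA}. Given suitable access to the data, they return the extracted directions as quantum states.

Discriminative Canonical Correlation Analysis (DCCA), due to Sun et al.~\cite{DCCA}, is a feature extraction method for $n$ labelled samples observed in two views, of dimensions $p$ and $q$. It centers the data and then solves a generalized eigenvalue problem $D\bw=\lambda E\bw$, in which $E$ may be singular. Li et al.~\cite{Li} gave a quantum algorithm for it that runs in time $\Ot(n\sqrt{p+q})$. The data must be stored in Quantum Random Access Memory (QRAM) and satisfy conditions on entry sizes, class sizes and conditioning, which we recall in Sec.~\ref{subsec:CA}. Their proof estimates means coherently, prepares three density operators by fixed-point search, and combines them into a block-encoding of a multiple of $E^{-1/2}DE^{-1/2}$. Phase estimation, quantum maximum finding and a further inverse square root then give the output.

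The closest later work, and the simplest approach known to us, is that of Liu et al.~\cite{Liu}. They remove mean estimation by block-encoding the centering matrix, an idea that we borrow. They then block-encode $D$ and $E$ and call the general solver of Shao and Liu~\cite{SL}, which works with $E^{\pm1/2}$ or with a discretized differential equation. That solver attaches eigenvalue estimates to a supplied state. To recover the result of Li et al., one must still choose this state, isolate the leading eigenvectors and bound the total time.

In this paper we prove the whole result, under the conditions of Li et al., without forming $D$ or $E$. These matrices have a common factor: $E=ZZ^T$ and $D=ZSZ^T$, where $Z$ holds the centered data and $S$ the class labels. The eigenvalues are therefore those of $S$ compressed to the row space of $Z$. Estimating them on the state that encodes $Z$, and applying one pseudoinverse, gives a known multiple of
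\[
\sum_k E\bw_k\otimes\bw_k\otimes|\text{estimate of }\lambda_k\rangle .
\]
The normalization $\bw_j^TE\bw_k=\delta_{jk}$ bounds the probability of every eigenvalue from below, and plain repetition turns out to be fast enough. The only subroutines we cite are eigenvalue estimation and matrix inversion, forms of which both earlier approaches also need.

Several ingredients are standard. Treating canonical correlations through the subspaces spanned by the data is classical~\cite{BG}, and Ahammad~\cite{Ah} has recently used range projectors in quantum algorithms for generalized singular values. Sampling a spectrum from a state that encodes the data appears in Refs.~\cite{QPCA,BLZ}, and projecting by means of singular value estimation in Ref.~\cite{KP}. Our contribution is the sampling argument of Sec.~\ref{subsec:alg} and the estimate in Sec.~\ref{subsec:CA} that makes quantum search unnecessary.

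Section~\ref{Sec:DCCA} recalls DCCA. Section~\ref{subsec:alg} gives the algorithm and proves it correct, Sec.~\ref{subsec:CA} bounds its running time, and Sec.~\ref{Sec:con} concludes. The elementary circuits are described in the appendices.

\section{Review of classical DCCA}\label{Sec:DCCA}

The two views of the samples are the columns of $A\in\mathbb{R}^{p\times n}$ and $B\in\mathbb{R}^{q\times n}$. The columns are grouped into $c$ classes of sizes $n_1,\dots,n_c$. Put
\[
M=\begin{pmatrix}A\\B\end{pmatrix},\qquad N=p+q,
\]
and let $n'$ and $n''$ be the largest and smallest class sizes. We write $\bu_m=(1,\dots,1)^T/\sqrt m\in\mathbb{R}^m$.

\emph{\textbf{Step 1.} Center the data.} With $P=I-\bu_n\bu_n^T$, the centered matrices are $X=AP$ and $Y=BP$.

\emph{\textbf{Step 2.} Find the leading eigenvectors.} Let $C\in\mathbb{R}^{n\times n}$ have entry $1$ where two samples share a class, and $0$ elsewhere. DCCA solves $D\bw=\lambda E\bw$ for
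\[
D=\begin{pmatrix}0&XCY^T\\YCX^T&0\end{pmatrix},\quad
E=\begin{pmatrix}XX^T&0\\0&YY^T\end{pmatrix}.
\]
Vectors in $\ker E$ project every centered sample to zero, so we work on the range of $E$, of dimension $r$. On this space let $H=E^{-1/2}DE^{-1/2}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ and real orthonormal eigenvectors $\bv_k$. The projection vectors $\bw_k=E^{-1/2}\bv_k$ satisfy
\begin{equation}\label{eq:norm}
\bw_j^TE\bw_k=\delta_{jk},\qquad \bw_j^TD\bw_k=\lambda_k\delta_{jk}.
\end{equation}
The task is to find $\bw_1,\dots,\bw_d$ for a given $d\le r$. Centering takes time $O(nN)$ classically, and dense diagonalization takes time $O(N^3)$.

\section{The quantum algorithm}\label{Sec:Q}

We first restate the problem in the space of samples. Let
\[
Z=\begin{pmatrix}X&0\\0&Y\end{pmatrix},\qquad
S=\begin{pmatrix}0&C\\C&0\end{pmatrix},
\]
so that $E=ZZ^T$ and $D=ZSZ^T$. Let $Z^+$ be the pseudoinverse of $Z$, let $\Pi=Z^+Z$ be the projector onto its row space, and let $\sigma$ be its least nonzero singular value.

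\begin{lemma}\label{lem:alg}
The vectors $\bz_k=Z^T\bw_k$ are orthonormal, and
\begin{gather}
\Pi S\Pi=\sum_k\lambda_k\bz_k\bz_k^T,\qquad Z=\sum_kE\bw_k\bz_k^T,\label{eq:spec}\\
Z^+E\bw_k=\bz_k,\qquad (Z^+)^T\bz_k=\bw_k.\label{eq:inv}
\end{gather}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:norm} says that $\bz_j^T\bz_k=\delta_{jk}$ and $\bz_j^TS\bz_k=\lambda_k\delta_{jk}$. The row space contains the $\bz_k$ and has dimension $r$, so $\Pi=\sum_k\bz_k\bz_k^T$. This gives Eq.~\eqref{eq:spec}, since $Z=Z\Pi$ and $Z\bz_k=E\bw_k$. Next, $Z^+E\bw_k=\Pi\bz_k=\bz_k$. Finally $(Z^+)^T\bz_k=ZZ^+\bw_k=\bw_k$, because $E$ and $Z$ have the same range.
\end{proof}

\subsection{Algorithm}\label{subsec:alg}

As in Ref.~\cite{Li}, the entries of $M$ and the class sizes can be queried in superposition from a QRAM~\cite{QRAM} in logarithmic time, and $\mu=\max_{ij}|M_{ij}|$ is known. Arithmetic and controlled rotations are treated as exact operations of polylogarithmic cost. The notation $\Ot$ hides factors polylogarithmic in the dimensions, the conditioning parameters and the inverse errors.

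We begin by storing the partial sums $n_1+\dots+n_g$ for $g\le c$, in time $\Ot(c)$. Li et al.\ assume instead a second, zero-padded copy of $M$. Appendix~\ref{app:pad} shows that it serves equally well for classes of comparable size. Put
\[
\alpha=\mu\sqrt{2nN},\qquad |\bw_k\rangle=\bw_k/\|\bw_k\|.
\]
Since $\sigma\le\|Z\|_F\le\|M\|_F$, we have $\alpha/\sigma\ge\sqrt2$.

\begin{theorem}\label{thm:gen}
Let $0<\epsilon,\delta<1$, and suppose that an integer $R\ge\alpha/\sigma$ is given. With the access just described, a quantum algorithm running in time
\[
\Ot\big(dn'R^3/\epsilon+c\big)
\]
outputs numbers $\tilde\lambda_i$ and states $\rho_i$, for $i=1,\dots,d$, that satisfy
\begin{equation}\label{eq:out}
\begin{gathered}
|\tilde\lambda_i-\lambda_i|\le\epsilon,\\
\operatorname{supp}\rho_i\subseteq\operatorname{span}\{\bw_k:|\lambda_k-\lambda_i|\le\epsilon\},
\end{gathered}
\end{equation}
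up to an error $\delta$ in trace distance for the joint output.
\end{theorem}

If $|\lambda_k-\lambda_i|>\epsilon$ for all $k\ne i$, then Eq.~\eqref{eq:out} says that $\rho_i=|\bw_i\rangle\langle\bw_i|$. No gap is assumed, and eigenvalues are counted with multiplicity. Like the algorithm of Li et al., ours selects eigenvectors by their estimated eigenvalues, so it does not separate those in an unresolved cluster.

To \emph{apply} a matrix $F$ with $\|F\|\le1$ means to run a block-encoding of it. This is a circuit that acts as $F$ when some qubits are initialized to $|0\rangle$ and some are postselected on $|0\rangle$. Errors are measured in operator norm. Preparing a vector is the case of a single column. We leave vectors unnormalized, so a squared norm is the probability that all postselections succeed. Costs and errors add under products. The adjoint $F^\dagger$ and the dilation $\left(\begin{smallmatrix}0&F\\F^\dagger&0\end{smallmatrix}\right)$ cost the same as $F$, up to a constant factor.

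We use two standard subroutines.

\begin{fact}[eigenvalue estimation]\label{f:pe}
Suppose that a Hermitian matrix $F$ can be applied to any desired error in time $\Ot(t)$, and let $0<\xi,\eta<1$. There is an isometry $V$ such that $V\bz=\bz\otimes\phi_\lambda$ whenever $F\bz=\lambda\bz$, where the unit vector $\phi_\lambda$ has a \emph{label} register supported on numbers within $\xi$ of $\lambda$. It can be applied to error $\eta$ in time $\Ot(t/\xi)$.
\end{fact}

This is block-Hamiltonian simulation~\cite{LC,GSLW} followed by phase estimation~\cite{CEMM}, taking the median of $O(\log(1/\eta))$ estimates~\cite{NWZ}. The median leaves weight $O(\eta^2)$ on wrong labels. Deleting that weight and renormalizing defines $\phi_\lambda$.

\begin{fact}[matrix inversion]\label{f:inv}
Suppose that $F$ can be applied exactly in time $t$, and that its nonzero singular values are at least $1/R$, where $R\ge2$. Then $F^+/(2R)$ can be applied to error $\eta$ in time $\Ot(Rt)$.
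\end{fact}

This is Theorem 41 in the full version of Ref.~\cite{GSLW}. The next lemma supplies the inputs to these subroutines.

\begin{lemma}\label{lem:be}
In time $\Ot(1)$ one can exactly apply $Z/\alpha$ and $S/n'$, and exactly prepare
\[
\psi=\frac1\alpha\sum_{i,j}Z_{ij}|i\rangle|j\rangle .
\]
The projector $\Pi$ can be applied to error $\eta$ in time $\Ot(R)$.
\end{lemma}

The proof is in Appendix~\ref{app:be}. We now give the three steps of the algorithm and analyze them with error-free subroutines. Their errors are added in Sec.~\ref{subsec:CA}. Set
\[
\ell=\lceil\ln(8d/\delta)\rceil,\qquad s=12d\ell .
\]

\emph{\textbf{Step 1.} Label the data state.}

This step opens every round of Steps 2 and 3. Prepare $\psi$, which equals $\alpha^{-1}\sum_kE\bw_k\otimes\bz_k$ by Eq.~\eqref{eq:spec}. Use Fact~\ref{f:pe} on the second register, with $F=\Pi S\Pi/n'$ and $\xi=\epsilon/(4n')$, and multiply the label by $n'$. The result is
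\begin{equation}\label{eq:Psi}
\Psi=\frac1\alpha\sum_{k=1}^rE\bw_k\otimes\bz_k\otimes\phi_k ,
\end{equation}
where every label in $\phi_k$ is within $\epsilon/4$ of $\lambda_k$.

\emph{\textbf{Step 2.} Invert on the first register to find the eigenvalues.}

Run $4R^2s$ rounds of the following. Prepare $\Psi$, apply $\alpha Z^+/(2R)$ to the first register, and record the label if all postselections succeed. For $i\le d$, let $\tilde\lambda_i$ be the label in position $(i-\frac12)s$ when the recorded labels are sorted in decreasing order. Report failure if there are too few.

By Eq.~\eqref{eq:inv}, a round produces
\[
\frac1{2R}\sum_k\bz_k\otimes\bz_k\otimes\phi_k .
\]
As the $\bz_k$ are orthonormal, the round has the same statistics as drawing each index $k$ with probability $1/(4R^2)$ and reading the label of $\phi_k$. Let $h_i$ count the draws with $k\le i$, so that $h_0=0$. Then $h_i$ is binomial with mean $is$, and for $1\le i\le d$ the Chernoff bound gives
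\[
\Pr\big[\,|h_i-is|\ge s/2\,\big]\le2e^{-s/(12i)}\le2e^{-\ell}.
\]
Hence, except with probability $2de^{-\ell}$, we have $h_{i-1}<(i-\frac12)s<h_i$ for all $i\le d$. The drawn eigenvalue in position $(i-\frac12)s$ is then $\lambda_i$. Moving each member of a list by at most $\epsilon/4$ moves each order statistic by at most $\epsilon/4$, so
\begin{equation}\label{eq:good}
|\tilde\lambda_i-\lambda_i|\le\epsilon/4\qquad(i=1,\dots,d).
\end{equation}

\emph{\textbf{Step 3.} Invert on the second register to find the eigenvectors.}

For each $i\le d$, run up to $4R^2\ell$ rounds of the following. Prepare $\Psi$ and apply $\alpha(Z^+)^T/(2R)$ to the second register. Accept if all postselections succeed and the label is within $\epsilon/2$ of $\tilde\lambda_i$. Output the second register of the first accepted round as $\rho_i$. Report failure if no round is accepted.

Let $Q_i$ project onto the accepted labels. By Eq.~\eqref{eq:inv}, the accepted vector is
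\begin{equation}\label{eq:Phi}
\Phi_i=\frac1{2R}\sum_kE\bw_k\otimes\bw_k\otimes Q_i\phi_k .
\end{equation}
Assume Eq.~\eqref{eq:good}. Then $Q_i\phi_k=0$ unless $|\lambda_k-\lambda_i|\le\epsilon$, which gives the support condition in Eq.~\eqref{eq:out}. Also $Q_i\phi_i=\phi_i$. Contracting the first register with the unit vector $|\bw_i\rangle$ and using Eq.~\eqref{eq:norm}, we obtain
\begin{equation}\label{eq:key}
\big(\langle\bw_i|\otimes I\big)\Phi_i=\frac1{2R}\,|\bw_i\rangle\otimes\phi_i .
\end{equation}
Thus a round is accepted with probability $\|\Phi_i\|^2\ge1/(4R^2)$, and all $4R^2\ell$ rounds are rejected with probability at most $e^{-\ell}$.

Altogether, with error-free subroutines, Eq.~\eqref{eq:out} holds except with probability $3de^{-\ell}<\delta/2$.

\subsection{Complexity analysis}\label{subsec:CA}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
There are at most $T=4R^2(s+d\ell)=52dR^2\ell$ rounds. Each consists of an exact preparation of $\psi$, one eigenvalue estimation and one inversion. Perform the last two to error $\eta$. The unnormalized vector of a round then changes by $O(\eta)$. So does its output in trace distance, where a rejected round outputs only a rejection flag. These errors add over the rounds, and they total at most $\delta/2$ if $\eta$ is a small constant multiple of $\delta/T$. With the failure probability found above, the total error is at most $\delta$.

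By Lemma~\ref{lem:be} and Facts~\ref{f:pe} and~\ref{f:inv}, a round takes time $\Ot(n'R/\epsilon)$; see Table~\ref{tab:time}. Multiplying by $T$ and adding the preprocessing time $\Ot(c)$ proves the theorem.
\end{proof}

\begin{table}[htb]
\caption{\label{tab:time}Cost of the three steps.}
\begin{ruledtabular}
\begin{tabular}{llll}
step & operation & time per use & uses (at most)\\ \hline
1 & prepare $\psi$ & $\Ot(1)$ & $52dR^2\ell$\\
  & estimate an eigenvalue & $\Ot(n'R/\epsilon)$ & $52dR^2\ell$\\
2 & apply $\alpha Z^+/(2R)$ & $\Ot(R)$ & $48dR^2\ell$\\
3 & apply $\alpha (Z^+)^T/(2R)$ & $\Ot(R)$ & $4dR^2\ell$\\
\end{tabular}
\end{ruledtabular}
\end{table}

It remains to choose $R$. Let $\be_g\in\{0,1\}^n$ be the indicator vector of class $g$. The analysis of Li et al.\ uses the following conditions, for some $m_0>0$.
\begin{itemize}
\item[(A1)] At least half of the $nN$ entries of $\binom{X}{Y}$ exceed $m_0$ in modulus.
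\item[(A2)] At least half of the $cN$ entries of the class sums $\binom{X\be_g}{Y\be_g}$, $g=1,\dots,c$, exceed $n''m_0$ in modulus.
\item[(A3)] The classes have comparable sizes: $n'=O(n'')$.
\end{itemize}
Any fixed positive fraction can replace one half. The first two conditions are explicit in Ref.~\cite{Li}. The third is used in the analysis of its stage (2.7), where $n'\mu/(n''m_0)$ is bounded by $O(\mu/m_0)$.

The parameter $\kappa$ of Ref.~\cite{Li} can be read in two ways. It is defined there as the condition number of $\rho_E=E/\tr E$, which on the range of $E$ is $\|E\|/\sigma^2$. It is used, through Lemma 9 of Ref.~\cite{CGJ}, as a bound on the inverse of the least nonzero eigenvalue of $\rho_E$, which is $\tr E/\sigma^2$ and can be $r$ times larger. We cover both readings.

\begin{theorem}\label{thm:main}
Let $m_0$ and $\kappa$ be given in place of $R$, and put $\gamma=\mu/m_0$.

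(i) If (A1)--(A3) hold and $\kappa\ge\|E\|/\sigma^2$, the output of Theorem~\ref{thm:gen} can be produced in time
\begin{equation}\label{eq:main}
\Ot\big(d\,n\sqrt{p+q}\;\gamma^3\kappa^{3/2}/\epsilon\big).
\end{equation}

(ii) If (A1) holds and $\kappa\ge\tr E/\sigma^2$, it can be produced in time $\Ot(d\,n\,\gamma^3\kappa^{3/2}/\epsilon)$.
\end{theorem}

\begin{proof}
Condition (A1) gives
\begin{equation}\label{eq:tr}
\tr E=\|Z\|_F^2\ge nNm_0^2/2=\alpha^2/(4\gamma^2).
\end{equation}
In case (ii) we may therefore take $R=\lceil2\gamma\sqrt\kappa\,\rceil$ and use $n'\le n$.

In case (i) we bound $\|E\|$ from below in two ways. First, $\|E\|\ge\tr E/N$. Second, by (A2) some class sum has squared norm at least $N(n''m_0)^2/2$. This sum is $Z\binom{\be_g}{\be_g}$, and $\binom{\be_g}{\be_g}$ has squared norm at most $2n'$. Hence $\|E\|=\|Z\|^2\ge N(n''m_0)^2/(4n')$. With Eq.~\eqref{eq:tr}, the two bounds give
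\[
\frac{\alpha^2}{\sigma^2}\le\frac{\kappa\alpha^2}{\|E\|}
\le\kappa\gamma^2\min\Big\{4N,\ \frac{8nn'}{(n'')^2}\Big\}.
\]
Let $R$ be the square root of the right side, rounded up. The first term of the minimum gives $R=O(\gamma\sqrt{\kappa N})$. The second, with (A3), gives $n'R^2=O(\kappa\gamma^2n)$. Multiplying,
\[
n'R^3=O\big(n\sqrt N\,\gamma^3\kappa^{3/2}\big).
\]

In both cases the additive term $c\le n$ is absorbed, because $\kappa\ge1$ and $m_0\le2\mu$.
\end{proof}

The total time in Table II of Ref.~\cite{Li} is
\[
\Ot\Big(d\,n\sqrt{p+q}\;\frac{\gamma^3\kappa^3}{\epsilon}\cdot\frac{\mu^2}{\epsilon_1\epsilon_2}\Big),
\]
where $\epsilon$ is called $\epsilon_4$ and $\epsilon_1,\epsilon_2\le\mu$ are the errors of two mean estimations. Theorem~\ref{thm:main} implies this bound under either reading of $\kappa$. It saves a factor of at least $\kappa^{3/2}\mu^2/(\epsilon_1\epsilon_2)$, up to logarithms. In particular, if $d,\gamma=O(1)$ and $\kappa,1/\epsilon$ are polylogarithmic in $n(p+q)$, the time is $\Ot(n\sqrt{p+q})$, which is the main result of Li et al.

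\section{Conclusion}\label{Sec:con}

Under the data and memory assumptions of Li et al., we have recovered their running time for quantum DCCA by repeated sampling from the single vector~\eqref{eq:Psi}. A pseudoinverse on its first register samples the eigenvalues uniformly. The transposed pseudoinverse on its second register gives the projection vectors, with a success probability that follows from their normalization. The assumptions on the data enter only through a lower bound on the least nonzero singular value of $Z$, so any other such bound can be inserted in Theorem~\ref{thm:gen}.

\appendix

\section{Proof of Lemma~\ref{lem:be}}\label{app:be}

(1) \emph{The data.} A uniform superposition $\bu_m$ can be prepared exactly in time polylogarithmic in $m$. To apply $\bu_m\bu_m^T$ or $I-\bu_m\bu_m^T$, undo this preparation, test for the zero string, and redo it. In particular we can apply $P$.

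Let $L=\diag(A,B)$, so that $Z=L(I_2\otimes P)$. A query, a controlled rotation and an inverse query apply the diagonal matrix
\[
\Delta:|i\rangle|j\rangle\mapsto(L_{ij}/\mu)|i\rangle|j\rangle .
\]
The claims about $Z/\alpha$ and $\psi$ follow from
\begin{align*}
Z/\alpha&=(I_N\otimes\bu_{2n}^T)\,\Delta\,(\bu_N\otimes I_{2n})\,(I_2\otimes P),\\
\psi&=(I_N\otimes I_2\otimes P)\,\Delta\,(\bu_N\otimes\bu_{2n}).
\end{align*}

(2) \emph{The classes.} Let $W|j\rangle=|g\rangle|l\rangle$ when sample $j$ is the $l$th member of class $g$. The stored partial sums give $(g,l)$ from $j$ by binary search, and $j$ from $(g,l)$ by addition. So the isometry $W$ can be applied in time $\Ot(1)$. Comparing entries shows that
\[
C/n'=W^T(I_c\otimes\bu_{n'}\bu_{n'}^T)W,
\]
and $S/n'$ is the dilation of this matrix.

(3) \emph{The projector.} Each eigenvalue of the dilation of $Z/\alpha$ is zero or has modulus at least $1/R$. Take $V$ from Fact~\ref{f:pe} for this dilation, with $\xi=1/(3R)$. Let $Q$ project onto labels of modulus greater than $1/(2R)$. Then $V^\dagger QV$ is the projector onto the range of the dilation, namely $\diag(ZZ^+,\Pi)$. Its second block is $\Pi$, and it can be applied to any desired error in time $\Ot(R)$. \qed

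\section{Using the padded data}\label{app:pad}

Under (A3), the oracles of Ref.~\cite{Li} suffice as they stand, and no partial sums need to be stored. One of these oracles gives the data with each class padded by zero columns to size $n'$. The columns are then indexed by pairs $(g,l)$ with $l\le n'$.

Pad $L$ and $Z$ in the same way, and replace $C/n'$ by $I_c\otimes\bu_{n'}\bu_{n'}^T$. This leaves $D$, $E$ and $\sigma$ unchanged. Let $\Gamma$ project onto the pairs with $l\le n_g$; it can be applied by querying $n_g$. With $\theta=cn'/n$, the identity $Z=L(I_2\otimes P)$ now holds for
\[
P=I-\theta\,\Gamma\bu_{cn'}\bu_{cn'}^T\Gamma .
\]
The matrix $P/(1+\theta)$ is a convex combination of $I$ and $-\Gamma\bu_{cn'}\bu_{cn'}^T\Gamma$, so it can be applied with one more control qubit. Thus Lemma~\ref{lem:be} holds with $\alpha$ multiplied by $(1+\theta)\sqrt\theta$. Since $\theta\le n'/n''=O(1)$, the parameter $R$ grows by only a constant factor, and Eq.~\eqref{eq:main} is unchanged.

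\begin{thebibliography}{99}

\bibitem{HHL} A.~W. Harrow, A.~Hassidim, and S.~Lloyd, Phys. Rev. Lett. \textbf{103}, 150502 (2009).

\bibitem{QPCA} S.~Lloyd, M.~Mohseni, and P.~Rebentrost, Nature Physics \textbf{10}, 631 (2014).

\bibitem{QLDA} I.~Cong and L.~Duan, New J. Phys. \textbf{18}, 073011 (2016).

\bibitem{DCCA} T.-K. Sun, S.-C. Chen, J.-Y. Yang, and P.-F. Shi, in \emph{Eighth IEEE International Conference on Data Mining} (2008), pp.~1043--1048.

\bibitem{Li} Y.-M. Li, H.-L. Liu, S.-J. Pan, S.-J. Qin, F.~Gao, and Q.-Y. Wen, \emph{Quantum discriminative canonical correlation analysis}, arXiv:2206.05526 (2022).

\bibitem{Liu} H.-L. Liu, C.-H. Yu, L.-C. Wan, S.-J. Qin, F.~Gao, and Q.-Y. Wen, \emph{Quantum mean centering for block-encoding-based quantum algorithm}, arXiv:2208.02143 (2022).

\bibitem{SL} C.~Shao and J.-P. Liu, \emph{Solving generalized eigenvalue problems by ordinary differential equations on a quantum computer}, arXiv:2010.15027 (2020).

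\bibitem{BG} \AA.~Bj\"orck and G.~H. Golub, Math. Comp. \textbf{27}, 579 (1973).

\bibitem{Ah} M.~Ahammad, \emph{QPSVT: Quantum pairwise singular value transformation}, arXiv:2612.20026 (2026).

\bibitem{BLZ} A.~Bellante, A.~Luongo, and S.~Zanero, \emph{Quantum algorithms for SVD-based data representation and analysis}, arXiv:2104.08987 (2021).

\bibitem{KP} I.~Kerenidis and A.~Prakash, \emph{Quantum recommendation systems}, arXiv:1603.08675 (2016).

\bibitem{QRAM} V.~Giovannetti, S.~Lloyd, and L.~Maccone, Phys. Rev. Lett. \textbf{100}, 160501 (2008).

\bibitem{LC} G.~H. Low and I.~L. Chuang, Quantum \textbf{3}, 163 (2019).

\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe, in \emph{Proceedings of the 51st ACM Symposium on Theory of Computing} (2019), pp.~193--204; full version arXiv:1806.01838.

\bibitem{CEMM} R.~Cleve, A.~Ekert, C.~Macchiavello, and M.~Mosca, Proc. R. Soc. Lond. A \textbf{454}, 339 (1998).

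\bibitem{NWZ} D.~Nagaj, P.~Wocjan, and Y.~Zhang, Quantum Inf. Comput. \textbf{9}, 1053 (2009).

\bibitem{CGJ} S.~Chakraborty, A.~Gily\'en, and S.~Jeffery, \emph{The power of block-encoded matrix powers: improved regression techniques via faster Hamiltonian simulation}, arXiv:1804.01973 (2018).

\end{thebibliography}

\end{document}
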